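# Limits to pooling layers in logistic multiplex networks with shared structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models for multiplex networks pool layers to estimate what the layers have in common. For Gaussian edge weights, MacDonald, Levina and Zhu gave conditions under which the common structure is recovered as accurately as if the individual structure were known. We determine how far this oracle property extends to binary edges with a logistic link, for $m$ layers on $n$ nodes with expected degrees of order $D$. We assume fixed, known latent dimensions, a known density parameter, bounded latent positions, and well-separated latent subspaces in consecutive layers. In entrywise mean squared error, the oracle rate $1/(mD)$ is attainable when $D\ge C\log m$ and unattainable when $D\le c\log m$. When $D=o(\log m)$, the minimax error decays more slowly than every power of $m$. The same holds in Frobenius norm if $D\ge\log n$, or if both latent spaces have assortative and disassortative dimensions. For fixed $n$ the minimax error does not vanish as $m\to\infty$, although the parameters are identifiable.

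## 1 Introduction

Many studies record several networks on one set of nodes, with a layer for each subject, commodity or time period. A main reason to analyze the layers together is that structure common to all of them should become easier to estimate as layers are added. This is most attractive for sparse layers, each of which carries little information.

The MultiNeSS model of MacDonald, Levina and Zhu (2022) gives each node a common latent position and an individual position in every layer. Layer $k$ is then governed by a sum $F+G_k$ of two low-rank matrices. For Gaussian edges, nearly orthogonal latent subspaces and at most $o(n^{1/2})$ layers, they estimate $F$ at the rate of an oracle who knows every $G_k$. They anticipate that their consistency results carry over to other edge distributions, and they study the logistic model numerically over a range of densities.

The closest subsequent work is by Tian, Sun and He (2024), who cover general edge distributions. For dense networks their bound corresponds to a mean squared error of $1/(mn)+1/n^2$ per entry of $F$, up to logarithms. This is the oracle rate for $m\lesssim n$. Kagan et al. (2025) extend the Gaussian theory to grouped layers. Zhang, Xue and Zhu (2020) and Xie and Huang (2026) study related logistic models built on a shared latent subspace.

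Since each layer brings new parameters, this is an incidental parameter problem (Neyman and Scott, 1948). In short binary panels, point identification can fail (Chamberlain, 2010). Dano, Honoré and Weidner (2025) show that conditioning removes logit fixed effects through relations among their loadings with coefficients in $\{-1,0,1\}$. Bias corrections of any fixed order are developed by Dhaene and Weidner (2023) and by Bonhomme, Jochmans and Weidner (2024). In a MultiNeSS layer the loadings are themselves unknown, and the number of interacting nuisance parameters is of order $n$.

We show that the number of layers that can be pooled at the oracle rate is exponential in the expected degree. Under the assumptions of Section 2, and in entrywise mean squared error, our results are as follows.

- For every $\gamma\in(0,1)$, the minimax error is at least $m^{-\gamma}$ once $\log m\ge C_\gamma D$. Many sparse layers therefore cannot substitute for fewer dense ones.
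- The minimax error is at least $\exp(-Cn^{1+1/d_2}\log n)$ for every $m$, where $d_2$ is the individual dimension.
- An estimator attains error $C/(mD)+Ce^{-cD}$. For dense networks this extends the oracle range from $m\lesssim n$ to $m\le e^{cn}$, under a stronger separation condition than that of Tian, Sun and He.

The estimator serves to show that the threshold has the right order. We make no claim about its computational cost.

The lower bounds use individual positions that lie close to an integer lattice. They follow the moment matching method (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), with inequalities for exponential sums in the tradition of Ingham (1936) and Turán (1984). The estimator draws on skeleton decompositions (Goreinov, Tyrtyshnikov and Zamarashkin, 1997) and on unbiased estimation of higher-order Taylor terms (Nemirovski, 2000; Robins et al., 2008). Its new feature is an arrangement of the edges of two layers that supports a bias correction of order proportional to $D$, with variance $O(1/D)$.

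## 2 The logistic MultiNeSS model

### 2.1 Binary layers with shared structure

Fix dimensions $d_1,d_2\ge1$ and signature matrices $J_1=I_{p_1,q_1}$ and $J_2=I_{p_2,q_2}$ of these sizes, where $I_{p,q}=\operatorname{diag}(I_p,-I_q)$. We call the signatures *mixed* if $p_1,q_1,p_2,q_2\ge1$. For $V\in\mathbb R^{n\times d_1}$ and $U_k\in\mathbb R^{n\times d_2}$, with rows $v_i$ and $u_{k,i}$, let
$$F=VJ_1V^\top,\qquad G_k=U_kJ_2U_k^\top .$$
We observe undirected networks without self-loops, whose edges are independent with
$$\operatorname{logit}\mathbb P(A_{k,ij}=1)=\log\rho+F_{ij}+G_{k,ij}\qquad(i<j;\ k=1,\dots,m).$$
Here $\rho=D/n$ is known and $1\le D\le n$. The case $\rho=1$ is the Bernoulli model in Example 2 of MacDonald et al. (2022), and $-\log\rho$ is the density parameter of their simulations. Throughout, $d=d_1+2d_2$, $n\ge4d$ and $m\ge2$.

**Assumption 1.** For known constants $B\ge2$ and $\kappa\in(0,1/16]$, all entries of $V,U_1,\dots,U_m$ lie in $[-B,B]$, and $Z_k=[V\ \ U_k\ \ U_{k+1}]$ satisfies
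$$Z_k^\top Z_k\succeq\kappa nI_d\qquad(k=1,\dots,m-1).$$

Expected degrees are then of order $D$, and the nonzero eigenvalues of $F$ and $G_k$ are of order $n$. The positive constants $c$ and $C$ depend only on $(d_1,d_2,B,\kappa)$ and may change between appearances. Subscripts indicate further dependence.

### 2.2 Identifiability

Assumption 1 implies the identifiability condition in Proposition 1 of MacDonald et al. (2022), since their graph on the layers contains a path through all of them. However, each individual matrix is observed through just one network, and infinitely many such observations need not determine $F$. The proof of the next result is in Appendix A.2.

**Proposition 1.** For every $n$ and $D$ there are two choices of $V$, whose common matrices satisfy
$$\max_{i\ne j}|F^{(0)}_{ij}-F^{(1)}_{ij}|\ge\exp(-Cn^{1+1/d_2}\log n),$$
and for each choice a distribution of independent $U_1,U_2,\dots$, with the following properties. Assumption 1 always holds, and for every $m$ the marginal distribution of $(A_1,\dots,A_m)$ is the same under both choices.

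## 3 Estimating the common structure

Fix an entry $(i_0,j_0)$. We construct a statistic $\tilde F$ from layers 1 and 2 whose bias for $F_{i_0j_0}$ is exponentially small. The estimator $\hat F_{i_0j_0}$ averages this statistic over the layer pairs $(1,2),(3,4),\dots$, with independent randomization for each pair. If $D$ is below a sufficiently large constant, we take $\hat F=0$.

### 3.1 Local identities

Write $Z=Z_1$, with rows $z_i$. Put $H_1=\operatorname{diag}(J_1,J_2,0)$ and $H_2=\operatorname{diag}(J_1,0,J_2)$. Let $\Theta_k=ZH_kZ^\top=F+G_k$ and $M=\Theta_1+\Theta_2$. If $S$ and $S'$ are sets of $d$ nodes and the submatrix $M_{S'S}$ is invertible, then
$$\Theta_{k,ij}=\Theta_{k,iS}\,M_{S'S}^{-1}\,M_{S'j},\qquad F_{ij}=2\,\Theta_{1,iS}\,M_{S'S}^{-1}\,\Theta_{2,S'j}.\tag{1}$$
Both follow from $M_{S'S}=Z_{S'}(H_1+H_2)Z_S^\top$. The second also uses the parallel sum identity $2H_1(H_1+H_2)^{-1}H_2=\operatorname{diag}(J_1,0,0)$.

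Let $Y_k=A_k/\rho$ and $g(\theta)=e^\theta/(1+\rho e^\theta)$. For $i\ne j$, the variable $Y_{k,ij}$ has mean $g(\Theta_{k,ij})$ and variance at most $C/\rho$. On bounded sets, $g'$ is bounded above and away from zero, uniformly in $\rho$.

### 3.2 A pilot estimate

Put $i_0$ and $j_0$ in a set $\mathcal N_1$, and assign every other node to $\mathcal N_0$ or $\mathcal N_1$ by a fair coin. For a matrix $X$ indexed by $\mathcal N_0$, let $\|X\|_\square=\max\{x^\top Xy:\|x\|_\infty,\|y\|_\infty\le1\}$. Let $\tilde Z$ minimize
$$\sum_{k=1}^2\|Y_k-g(\tilde ZH_k\tilde Z^\top)\|_\square$$
over $|\mathcal N_0|\times d$ matrices with entries in $[-B,B]$ and $\tilde Z^\top\tilde Z\succeq\kappa nI/4$. Take $\tilde Z=0$ if there is no such matrix. For $i\in\mathcal N_1$ define
$$\Psi(z)=\frac1n\sum_{k=1}^2\sum_{j\in\mathcal N_0}g(z^\top H_k\tilde z_j)H_k\tilde z_j,\qquad \hat\Psi_i=\frac1n\sum_{k=1}^2\sum_{j\in\mathcal N_0}Y_{k,ij}H_k\tilde z_j .$$
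Let $\hat z_i$ minimize $\|\Psi(z)-\hat\Psi_i\|_2$ over $\|z\|_2\le B'=4d^{3/2}B^3/\kappa$, and put $\hat\Theta_{k,ij}=\hat z_i^\top H_k\hat z_j$. Set $\tilde F=0$ unless
$$\sum_{i\in\mathcal N_1}\hat z_i\hat z_i^\top\succeq\kappa'nI,\qquad\kappa'=\{\kappa/(16B')\}^2.\tag{2}$$
No edge inside $\mathcal N_1$ has been used so far.

### 3.3 Splitting the remaining edges

Under (2) we can choose $N\ge cn$ disjoint sets $S\subset\mathcal N_1$ of $d$ nodes with $\sigma_{\min}(\hat Z_S)\ge c$. We call them *frames*. Indeed, until $\kappa'n/(2B'^2)$ nodes have been used, the unused rows have Gram matrix at least $\kappa'nI/2$. One of them is therefore at distance at least $(\kappa'/2)^{1/2}$ from any given proper subspace. Choosing rows successively in this way bounds $|\det\hat Z_S|$ from below, which suffices because the rows are bounded.

Let $q=\lfloor c_1D\rfloor$, for a small constant $c_1\le1$ such that $q\le N/8$. For $\ell=1,\dots,q$ and $a\in\{0,1\}$, form disjoint classes $\mathcal C_{\ell,a}$ of
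$$N_\ell=\lfloor N(2^{-\ell}+q^{-1})/4\rfloor\ge2$$
frames each. This uses at most $N$ frames. Nodes in these frames receive the label $(\ell,a)$, and the other nodes of $\mathcal N_1$ receive $(0,0)$. A node pair with labels $(\ell,a)$ and $(\ell',a')$ has *color* $\max(\ell,\ell')$ if $a=a'$, and $\min(\ell,\ell')$ otherwise.

For a node $i$ with label $(\ell_i,a_i)$, let $\mathcal C_\ell(i)$ be $\mathcal C_{\ell,a_i}$ if $\ell>\ell_i$, and $\mathcal C_{\ell,1-a_i}$ otherwise. Call $(S,S')$ *$\ell$-admissible* for $(i,j)$ if $S\in\mathcal C_\ell(i)$, $S'\in\mathcal C_\ell(j)$ and $S\ne S'$. For such frames, every entry on the right sides of (1) is off the diagonal and has color $\ell$. Thus any entry can be rewritten using entries of any one color $\ell\ge1$.

### 3.4 Bias correction

Introduce an indeterminate $x_e$ for each $e=(k,\{i,j\})$ with $k\in\{1,2\}$ and $i<j$ in $\mathcal N_1$. Put
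$$\theta_e(x)=g^{-1}\{g(\hat\Theta_e)+x_e\},\qquad \hat x_e=Y_e-g(\hat\Theta_e).$$
Regard $\theta_1(x)$ and $\theta_2(x)$ as symmetric arrays, and let $M(x)=\theta_1(x)+\theta_2(x)$. Define the power series $\Phi_{\ell,e}$ as the average, over $\ell$-admissible frames for $(i,j)$, of
$$g\{\theta_{k,iS}(x)\,M_{S'S}(x)^{-1}M_{S'j}(x)\}-g(\hat\Theta_e).\tag{3}$$
Its constant term is zero, by (1) applied to $\hat Z$. Write $\Phi_{\ell,e}=L_{\ell,e}+Q_{\ell,e}$, where $L_{\ell,e}$ is the linear part, and substitute the data into that part only:
$$\Xi_{\ell,e}(x)=L_{\ell,e}(\hat x)+Q_{\ell,e}(x).$$

Fix an ordering of the indeterminates. Let $\mathcal T_\ell$ be the linear map on power series that fixes constants and, in every other monomial, replaces one copy of its first indeterminate $x_e$ by $\Xi_{\ell,e}(x)$. Let $f_0$ be the average of
$$2\,\theta_{1,i_0S}(x)\,M_{S'S}(x)^{-1}\theta_{2,S'j_0}(x)\tag{4}$$
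over 1-admissible frames for $(i_0,j_0)$. Finally, set
$$f_\ell=\mathcal T_\ell f_{\ell-1}\quad(\ell=1,\dots,q),\qquad\tilde F=f_q(0).$$
Each step lowers degrees by at most one, so $\tilde F$ is a polynomial in $\hat x$.

## 4 Theoretical guarantees

### 4.1 Notation

We consider the minimax risks
$$\mathcal R_{\max}=\inf_{\hat F}\sup\max_{i,j}\mathbb E(\hat F_{ij}-F_{ij})^2,\qquad \mathcal R_F=\inf_{\hat F}\sup\,n^{-2}\,\mathbb E\|\hat F-F\|_F^2,$$
where the suprema are over parameters satisfying Assumption 1. Clearly $\mathcal R_F\le\mathcal R_{\max}$.

### 4.2 Main results

We begin with the lower bounds, which are proved in Appendix A.3.

**Theorem 1.** In the model of Section 2.1, the following hold.

(a) For all $m$, $n$ and $D$,
$$\mathcal R_F\ge\frac{c}{mD}+\exp(-Cn^{1+1/d_2}\log n).$$

(b) For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that $\log m\ge C_\gamma D$ implies
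$$\mathcal R_{\max}\ge m^{-\gamma}.$$
If in addition $D\ge\log n$, or the signatures are mixed, then also $\mathcal R_F\ge m^{-\gamma}$.

The term $1/(mD)$ is the oracle rate, and its proof applies even when every $G_k$ is known. The next theorem, proved in Appendix A.4, shows that the condition on $m$ in (b) has the right order.

**Theorem 2.** Under Assumption 1, the estimator of Section 3 satisfies, for all $m$, $n$ and $D$,
$$\max_{i,j}\mathbb E(\hat F_{ij}-F_{ij})^2\le\frac{C}{mD}+Ce^{-cD}.$$

**Corollary 1.** Along any sequence of problems with $m\to\infty$:

1. if $D\ge C\log m$, then $\mathcal R_{\max}\asymp\mathcal R_F\asymp1/(mD)$;
2. if $D\le c\log m$, then $mD\,\mathcal R_{\max}\to\infty$;
3. $\mathcal R_{\max}=m^{-o(1)}$ if and only if $D=o(\log m)$.

Statements 2 and 3 also hold for $\mathcal R_F$ if $D\ge\log n$ or the signatures are mixed.

*Proof.* In the first case $e^{-cD}\le m^{-1}e^{-cD/2}\le C/(mD)$. The second statement is Theorem 1(b) with $\gamma=1/2$. If $D=o(\log m)$, then Theorem 1(b) eventually applies for every $\gamma$, while the risks are bounded. If instead $D\ge\xi\log m$ along a subsequence, for some $\xi>0$, then Theorem 2 gives the bound $Cm^{-\min(1,c\xi)}$ there. ∎

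**Remark 1.** Theorem 1(b) does not need strongly overlapping layers or more layers than nodes. When $d_1+md_2\le n/4$, the parameters in its proof have all pairwise cosines among $\operatorname{col}(V),\operatorname{col}(U_1),\dots,\operatorname{col}(U_m)$ at most $C(m^{-\gamma/8}+n^{-1})$. For example, take $m=\lfloor n^{1/3}\rfloor$ and bounded $D$. Each node has about $n^{1/3}$ edges in total, and yet $\mathcal R_{\max}=n^{-o(1)}$.

**Remark 2.** For $D=n$, Theorem 2 has $e^{-cn}$ where the bound of Tian, Sun and He (2024) has $n^{-2}$. They require only one well-separated pair of layers, whereas we use $\lfloor m/2\rfloor$ such pairs. By Theorem 1(a), $e^{-cn}$ cannot be replaced by $\exp(-n^{1+\xi})$ for any $\xi>1/d_2$.

## 5 Discussion

In the logistic MultiNeSS model under Assumption 1, the total number of edges does not determine how well the common structure can be estimated. Each layer also needs expected degrees of order $\log m$. For dense networks this is a very mild requirement, which supports the expectation of MacDonald et al. (2022), although we have not analyzed their convex estimator. For sparse networks it is a real restriction. The obstruction uses the fact that sums of binary edges are integers, and our argument does not apply to Gaussian weights.

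Several questions remain. We have not matched the constants in the threshold. For dense networks and $m\to\infty$, we locate the limiting risk only between $\exp(-Cn^{1+1/d_2}\log n)$ and $Ce^{-cn}$. We do not know whether Theorem 1(b) holds in Frobenius norm when $D=o(\log n)$ and the signatures are not mixed. It would also be useful to attain Theorem 2 with a practical algorithm that adapts to $\rho$ and the latent dimensions.

## Appendix A Technical proofs

### A.1 Preliminaries for the lower bounds

We first describe a family of parameters and reduce the lower bounds to a moment problem. Auxiliary symbols in Appendices A.1–A.3 are unrelated to those of Section 3.

Let $n_0$ be the power of two in $(n/4,n/2]$. Call the first $n_0$ nodes *anchors*, and fix a Hadamard matrix of order $n_0$. The common positions $v_j$ of the anchors are given by $d_1$ of its columns. For each layer, $d_2$ further columns give vectors $\bar u_{k,j}$, with disjoint columns for consecutive layers. Alternating between two sets of columns suffices. For Theorem 1(b), we use disjoint columns for all layers if $d_1+md_2\le n/4$.

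A set $\mathcal I$ of other nodes, called *hidden*, has positions
$$v_i=t_ia,\qquad u_{k,i}=bs_{k,i},\qquad t_i\in[0,1],\quad s_{k,i}\in[-1,1]^r .$$
All remaining nodes are at the origin. We use three designs, in which $e_l$ denotes a coordinate vector.

- Design I has $|\mathcal I|=1$, $a=e_1$, $b=I_{d_2}$ and $r=d_2$.
- Design II has $|\mathcal I|=1$, $a=e_1$, $b=e_1$ and $r=1$.
- Design III, for mixed signatures, has any $\mathcal I$, $a=(e_1+e_{d_1})/2$, $b=(e_1+e_{d_2})/2$ and $r=1$. Here $a^\top J_1a=b^\top J_2b=0$.

Put $w_j=a^\top J_1v_j$ and $y_{k,j}=b^\top J_2\bar u_{k,j}$. Their entries lie in $\{-1,0,1\}$, and $w_j\ne0$ for at least half of the anchors. Given $\alpha\in\mathbb R^r$ with $\|\alpha\|_2\le1/4$, give the anchors the individual positions
$$u_{k,j}=\bar u_{k,j}+w_jJ_2b(b^\top b)^{-1}\alpha .$$
The anchor block of $Z_k$ differs from $d$ Hadamard columns by a matrix of operator norm at most $\sqrt{n_0}/2$. Hence $Z_k^\top Z_k\succeq nI/16$. All entries are at most 2 in absolute value, so Assumption 1 holds.

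The log-odds between a hidden node $i$ and an anchor $j$ are
$$\log\rho+t_iw_j+s_{k,i}^\top(y_{k,j}+w_j\alpha).$$
No other edge probability depends on $t_i$ or $s_{k,i}$.

For $A\in\{0,1\}^{n_0}$, write $|A|=\sum_jA_j$, $W=\sum_jA_jw_j$ and $T=\sum_jA_jy_{k,j}$. Given $\delta\in(0,1]$ and finitely supported probability measures $\mu_0,\mu_1$ on $[-1,1]^r$, define
$$\nu_{k,\iota}(A)=\rho^{|A|}\int\exp\{\iota\delta W+s^\top(T+W\alpha)\}\,d\mu_\iota(s)\qquad(\iota=0,1).$$

**Lemma 1.** There are distributions $\pi_{k,\iota}$ for $s_{k,i}$ given $t_i=\iota\delta$ such that the two marginal laws of the edges from $i$ to the anchors in layer $k$ are within $\|\nu_{k,0}-\nu_{k,1}\|_1$ in total variation. If $\sum_k\|\nu_{k,0}-\nu_{k,1}\|_1\le1/2$, then
$$\mathcal R_{\max}\ge\delta^2/8,\qquad\mathcal R_F\ge c\,\delta^2|\mathcal I|/n .$$

*Proof.* Given $(t,s)$, the pattern $A$ has probability $\rho^{|A|}\exp\{tW+s^\top(T+W\alpha)\}/\zeta_k(t,s)$, where $\zeta_k$ is a normalizing constant. Take $d\pi_{k,\iota}\propto\zeta_k(\iota\delta,s)\,d\mu_\iota$. The marginal law is then $\nu_{k,\iota}/\|\nu_{k,\iota}\|_1$. Since $\|\nu_{k,\iota}\|_1\ge\nu_{k,\iota}(0)=1$, the first claim follows.

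Draw the $t_i$ independently and uniformly from $\{0,\delta\}$, and then draw the $s_{k,i}$ independently. The variable $t_i$ and the edges from $i$ to the anchors are jointly independent of all other edges. The two conditional laws of the data given $t_i$ are therefore within $1/2$ in total variation. Since $x^2+(x-\delta)^2\ge\delta^2/2$, every estimator of $t_i$ has Bayes risk at least $\delta^2/8$. Both bounds follow from $F_{ij}=t_iw_j$. ∎

**Lemma 2.** Let $\phi$ and $\psi$ be continuous maps from $[-1,1]^r$ to a Euclidean space, with one coordinate identically 1 in both. Suppose that $\|h\|_1\le\Lambda\sup_s|h^\top\phi(s)|$ for every vector $h$, and that $\sup_s\|\phi(s)-\psi(s)\|_\infty<1/\Lambda$. Then $\int\phi\,d\mu_0=\int\psi\,d\mu_1$ for some finitely supported probability measures $\mu_0,\mu_1$.

*Proof.* Otherwise the convex hulls of the two images are disjoint compact sets. Separate them strictly and absorb the threshold into the constant coordinate. This gives $h$ with $h^\top\phi(s)>0>h^\top\psi(s)$ for all $s$. Then $\sup|h^\top\phi|\le\sup h^\top(\phi-\psi)<\|h\|_1/\Lambda$, a contradiction. ∎

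The next two lemmas supply $\Lambda$. In them, $\|p\|$ is the supremum of $|p|$ on $[-1,1]^r$.

**Lemma 3.** Let the points of $\Omega\subset[-n,n]^r$ be more than $\Delta\le1/2$ apart in the maximum norm. If $p(s)=\sum_{\omega\in\Omega}h_\omega e^{s^\top\omega}$, then
$$\|h\|_1\le\exp\{C_r\,n\Delta^{-1}\log(1/\Delta)\}\,\|p\|.$$

*Proof.* Let $M\ge n$ be odd, let $P_M$ be the Chebyshev polynomial of degree $M$, and put
$$\chi(x)=\Big\{\frac{P_M(y)}{My}\Big\}^2,\qquad y=\frac{\sinh\{x/(2M)\}}{\sinh(n/M)} .$$
This is a polynomial of degree $M-1$ in $y^2$, so $\chi(x)=\sum_{|j|<M}\chi_je^{jx/M}$. The absolute coefficients of $P_M$ sum to at most $3^M$, which gives $\sum_j|\chi_j|\le(3M/n)^{2M}$.

For $|x|\le2n$ we have $|x|/(4n)\le|y|\le1$. Since $P_M(\sin u)=\pm\sin(Mu)$, it follows that $\chi(0)=1$ and
$$0\le\chi(x)\le\min\big[1,\{4n/(Mx)\}^2\big]\qquad(|x|\le 2n).$$

Let $\omega^0$ maximize $|h_\omega|$. Expanding $\chi$ gives
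$$\sum_\omega h_\omega\prod_{l=1}^r\chi(\omega_l-\omega^0_l)=\sum_{\|j\|_\infty<M}\chi_{j_1}\cdots\chi_{j_r}\,e^{-j^\top\omega^0/M}\,p(j/M).$$
The right side is at most $e^{rn}(3M/n)^{2rM}\|p\|$ in absolute value. Each cube of side $\Delta$ centered on $\omega^0+\Delta\mathbb Z^r$ contains at most one point of $\Omega$. On the left side, the points other than $\omega^0$ therefore have total weight at most
$$\Big[1+\sum_{j\ne0}\{8n/(M\Delta j)\}^2\Big]^r-1 .$$
This is at most $1/2$ for a suitable $M\le C_rn/\Delta$. Thus $|h_{\omega^0}|\le2e^{rn}(3M/n)^{2rM}\|p\|$. Multiply by $|\Omega|\le(1+2n/\Delta)^r$. ∎

**Lemma 4.** Let $K,N\ge1$ and $p(s)=\sum_{T=-N}^{N}\sum_{l=0}^Kh_{T,l}\,s^le^{Ts}$. Then $\|h\|_1\le C_K^N\|p\|$.

*Proof.* Write $p=\sum_Tp_T(s)e^{Ts}$. Let $M=2N(K+1)$, let $z_T=e^{T/M}$, and let $E$ be the shift $Ef(s)=f(s+1/M)$. The operator $(E-z_{T'})^{K+1}$ annihilates the term with frequency $T'$. So for fixed $T$,
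$$\prod_{T'\ne T}(E-z_{T'})^{K+1}p=e^{Ts}\,\mathcal Dp_T,\qquad\mathcal D=\prod_{T'\ne T}(z_TE-z_{T'})^{K+1}.$$
There are $M$ factors and each $z_{T'}\le2$, so $|\mathcal Dp_T|\le e^N3^M\|p\|$ on $[-1,0]$.

Equip the polynomials of degree at most $K$ with the supremum norm on $[-1,0]$. On this space $\nabla=M(E-I)$ is nilpotent and has norm at most $C_K$. Moreover,
$$z_TE-z_{T'}=(z_T-z_{T'})(I+\vartheta\nabla),\qquad|\vartheta|\le2,\qquad|z_T-z_{T'}|\ge\frac{|T-T'|}{2M}.$$
This factor therefore has an inverse of norm at most $C_KM/|T-T'|$. Since $\prod_{T'\ne T}|T-T'|\ge(N!)^2\ge(N/e)^{2N}$, we get $\|\mathcal D^{-1}\|\le(eC_KM/N)^M$, which is at most $C_K^N$ for a larger $C_K$. Equivalence of norms on this space and a sum over $T$ complete the proof. ∎

### A.2 Proof of Proposition 1

Use Design I with $L=\lceil6n^{1/r}\rceil$ and $\alpha=(L^{-1},\dots,L^{-r})^\top$. Consider the frequencies $\omega=T+W\alpha$, where $T\in\mathbb Z^r$, $W\in\mathbb Z$ and $\|T\|_\infty,|W|\le n_0$. They lie in $[-n,n]^r$.

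For an integer $1\le x\le n$, let $l\ge1$ be the least index with $x\le L^l/2$. Then $l\le r$ and $xL^{-l}\in(1/(2L),1/2]$. Hence distinct pairs $(T,W)$ give frequencies more than $1/(2L)$ apart.

Let $\phi(s)=(e^{s^\top\omega})$ and $\psi(s)=(e^{\delta W+s^\top\omega})$, indexed by $(T,W)$. Lemma 3 gives $\Lambda=\exp(Cn^{1+1/r}\log n)$, while $\|\phi-\psi\|_\infty\le\delta ne^{(r+1)n}$. So Lemma 2 applies with $\delta=\exp(-Cn^{1+1/r}\log n)$, for a larger $C$.

The resulting measures give $\nu_{k,0}=\nu_{k,1}$ for every $k$. By Lemma 1, the choices $t_i=0$ and $t_i=\delta$ produce the same marginal distribution. Their common matrices differ by $\delta$ in each entry between the hidden node and an anchor. ∎

### A.3 Proof of Theorem 1

**Part (a).** The second term follows from Appendix A.2 and Lemma 1.

For the first term, take the anchors with $\alpha=0$. Give every other node the positions $u_{k,i}=0$ and $v_i=t_ie_1$, with independent $t_i$ uniform on $\{0,\delta\}$. Changing one $t_i$ changes at most $mn$ log-odds, each by at most $\delta$. The Kullback–Leibler divergence is thus at most $Cmn\rho\delta^2$. For $\delta^2=c/(mD)$, Pinsker's inequality bounds the total variation by $1/2$. Conditioning on the other $t_{i'}$ and arguing as in Lemma 1 gives $\mathcal R_F\ge c/(mD)$. Averaging the two lower bounds proves (a).

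**Part (b).** Since $D\ge1$, a large $C_\gamma$ lets us assume that $m$ exceeds any given function of $\gamma$. Put
$$\varepsilon=m^{-\gamma/8},\qquad K=\lceil16/\gamma\rceil,\qquad N=\lfloor c_\gamma\log m\rfloor,\qquad\alpha=\varepsilon,\qquad\delta=\varepsilon^2 .$$
Use Design III with $|\mathcal I|=\lceil\varepsilon n/2\rceil$ if the signatures are mixed, and Design II otherwise.

For $|T|\le N$ and $0\le l\le K$, let $\phi_{T,l}(s)=s^le^{Ts}$ and $\psi_{T,l}(s)=(s+\varepsilon)^le^{Ts}$. They differ by at most $\varepsilon K2^Ke^N$. Choose $c_\gamma$ so small that $(eC_K)^N\le m^{\gamma/16}$, with $C_K$ from Lemma 4. For large $m$, Lemma 2 gives measures with
$$\int s^le^{Ts}\,d\mu_0=\int(s+\varepsilon)^le^{Ts}\,d\mu_1\qquad(|T|\le N;\ 0\le l\le K).\tag{5}$$

With our choices,
$$\nu_{k,\iota}(A)=\rho^{|A|}\int e^{Ts}\exp\{\varepsilon W(s+\iota\varepsilon)\}\,d\mu_\iota(s),\qquad|T|,|W|\le|A| .$$
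Suppose first that $|A|\le N$, and expand the second exponential. By (5), the terms of degree at most $K$ agree for $\iota=0,1$. The remaining terms of the expansion sum to at most $\varepsilon^{K+1}e^{2|A|}\le m^{-2}e^{2|A|}$ in absolute value. Hence
$$|\nu_{k,0}(A)-\nu_{k,1}(A)|\le2m^{-2}(\rho e^3)^{|A|}.$$
If $|A|>N$, then $|A|\ge c_\gamma\log m$, and both weights are at most
$$(\rho e^3)^{|A|}\le m^{-2}(\rho e^{3+2/c_\gamma})^{|A|}.$$
Summing over $A$ and $k$ gives
$$\sum_k\|\nu_{k,0}-\nu_{k,1}\|_1\le\frac2m\big(1+\rho e^{3+2/c_\gamma}\big)^{n_0}\le\frac2m\exp\big(e^{3+2/c_\gamma}D\big)\le\frac12$$
when $\log m\ge C_\gamma D$. Lemma 1 yields $\mathcal R_{\max}\ge\varepsilon^4/8\ge m^{-\gamma}$.

In Design III we have $|\mathcal I|/n\ge\varepsilon/2$. In Design II with $D\ge\log n$ we have $|\mathcal I|/n\ge e^{-D}\ge m^{-1/C_\gamma}\ge\varepsilon$. In both cases $\mathcal R_F\ge c\varepsilon^5\ge m^{-\gamma}$. ∎

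When all Hadamard columns are distinct, the entries of $V^\top U_k$ and of $U_k^\top U_{k'}$ for $k\ne k'$ are $O(\varepsilon n+1)$. The singular values of $V$ and $U_k$ are at least $\sqrt n/4$. This proves the cosine bound in Remark 1.

### A.4 Proof of Theorem 2

Lemma 5 shows that the pilot has a small constant error outside an exponentially small fraction of the nodes. Lemma 6 shows that the correction then leaves an exponentially small bias. Let $\mathcal F_0$ be the $\sigma$-field generated by the split and by all edges with an endpoint in $\mathcal N_0$.

**Lemma 5.** For every $\eta>0$ there are $c_\eta,D_\eta>0$ with the following property. If $D\ge D_\eta$, there are a set $\mathcal B\subset\mathcal N_1$ and an event $\mathcal E$, both $\mathcal F_0$-measurable, such that $\mathbb P(\mathcal E)\ge1-e^{-c_\eta D}$ and, on $\mathcal E$:

1. $|\mathcal B|\le ne^{-c_\eta D}$ and $i_0,j_0\notin\mathcal B$;
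2. $|\hat\Theta_{k,ij}-\Theta_{k,ij}|\le\eta$ for $k=1,2$ and all $i,j\in\mathcal N_1\setminus\mathcal B$;
3. condition (2) holds.

*Proof.* Fix a small $\varepsilon>0$, and recall that $n\ge D\ge D_\eta$. By Hoeffding's inequality, with probability at least $1-Ce^{-cn}$ the rows $z_i$ in each half of the split have Gram matrix at least $\kappa nI/4$. Condition on such a split. The true positions are then feasible in the problem defining $\tilde Z$.

*The first half.* For sign vectors $x,y$, the variable $x^\top(Y_k-\mathbb EY_k)y$ has variance at most $Cn^2/\rho$ and independent summands bounded by $2/\rho$. Apply Bernstein's inequality and a union bound over at most $4^n$ choices. With probability at least $1-e^{-c\varepsilon^4nD}$,
$$\|Y_k-g(\Theta_k)\|_\square\le\varepsilon^2n^2\qquad(k=1,2),$$
since the diagonal contributes only $O(n)$.

Put $\tilde\Theta_k=\tilde ZH_k\tilde Z^\top$. By minimality, $\|g(\tilde\Theta_k)-g(\Theta_k)\|_\square\le4\varepsilon^2n^2$. The matrix $\tilde\Theta_k-\Theta_k$ is a sum of at most $2d$ rank-one matrices whose factors have bounded entries. Thus, on $\mathcal N_0\times\mathcal N_0$,
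$$c\|\tilde\Theta_k-\Theta_k\|_F^2\le\langle g(\tilde\Theta_k)-g(\Theta_k),\,\tilde\Theta_k-\Theta_k\rangle\le C\varepsilon^2n^2.\tag{6}$$

*The second half.* For $i\in\mathcal N_1$ write $z_i=n^{-1}\sum_{j\in\mathcal N_0}a_{ij}z_j$, where
$$a_{ij}=z_i^\top\Big(n^{-1}\sum_{l\in\mathcal N_0}z_lz_l^\top\Big)^{-1}z_j,\qquad|a_{ij}|\le4dB^2/\kappa .$$
Put $z_i'=n^{-1}\sum_{j\in\mathcal N_0}a_{ij}\tilde z_j$, so that $\|z_i'\|_2\le B'$. By (6) and the Cauchy–Schwarz inequality, for all $i,i'\in\mathcal N_1$,
$$\frac1n\sum_{j\in\mathcal N_0}|z_i'^\top H_k\tilde z_j-\Theta_{k,ij}|\le C\varepsilon,\qquad|z_i'^\top H_kz_{i'}'-\Theta_{k,ii'}|\le C\varepsilon.\tag{7}$$

Let $\mathcal B$ contain the nodes for which $\hat\Psi_i$ is more than $\varepsilon$ from its mean, given the split and the edges inside $\mathcal N_0$. By Bernstein's inequality, each node belongs to $\mathcal B$ with conditional probability at most $Ce^{-c\varepsilon^2D}$. Markov's inequality gives property 1 with the required probability.

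For $i\notin\mathcal B$, (7) gives $\|\hat\Psi_i-\Psi(z_i')\|_2\le C\varepsilon$. On the ball of radius $B'$,
$$(z-z')^\top\{\Psi(z)-\Psi(z')\}\ge\frac cn\sum_k\|\tilde ZH_k(z-z')\|_2^2\ge c\|z-z'\|_2^2,$$
because $H_1^2+H_2^2\succeq I$. Therefore $\|\hat z_i-z_i'\|_2\le C\varepsilon$. With (7), this proves property 2 for small $\varepsilon$.

*Conditioning.* On $\mathcal N_1\times\mathcal N_1$, the $d$th singular value of $M$ is at least $\kappa n/4$. For small $\varepsilon$ and large $D$, the matrix $\hat M=\hat\Theta_1+\hat\Theta_2$ satisfies
$$\|\hat M-M\|_F\le Cn(\varepsilon+e^{-c_\eta D/2})\le\kappa n/8 .$$
Hence $\kappa n/8\le\sigma_d(\hat M)\le2B'\sqrt n\,\sigma_d(\hat Z)$, which is (2). ∎

**Lemma 6.** For a sufficiently small constant $c_1$ and all sufficiently large $D$,
$$|\mathbb E\tilde F-F_{i_0j_0}|\le Ce^{-cD},\qquad\mathbb E(\tilde F-F_{i_0j_0})^2\le C/D .$$

*Proof.* Condition on $\mathcal F_0$ and suppose that (2) holds. The frames and colors are then fixed. The $\hat x_e$ are independent, with variances at most $C/\rho$ and means
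$$x_e^*=g(\Theta_e)-g(\hat\Theta_e),\qquad|x_e^*|\le C .$$
For a radius $R<1$ and a power series with random coefficients, define
$$\Big\|\sum_\beta h_\beta x^\beta\Big\|=\sum_\beta\|h_\beta\|_{L_2}R^{|\beta|},$$
where the $L_2$ norm is conditional on $\mathcal F_0$. We will choose $R$, then $\eta$, then $c_1$. Until those choices are made, $C$ does not depend on them.

*Step 1: bounds that hold for every pilot.* Each function in (3) and (4) involves a bounded number of indeterminates. It is analytic and bounded on a complex polydisc of constant radius, on which $M_{S'S}(x)$ is invertible. To see this, note that $g^{-1}(p)=\log p-\log(1-\rho p)$, and that both $p$ and $1-\rho p$ lie in $[c,C]$ at $p=g(\hat\Theta_e)$. Also $\|M_{S'S}(0)^{-1}\|_2\le C$, and $g$ is analytic with $|g(\theta)|\le|e^\theta|$ on $|\operatorname{Im}\theta|<\pi/2$.

By Cauchy's estimates, for small $R$,
$$\|f_0\|\le C,\qquad\|Q_{\ell,e}\|\le CR^2,$$
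and the coefficient vector of $L_{\ell,e}$ has $\ell_1$ norm at most $C$.

Every indeterminate in (3) has an endpoint in $S\cup S'$. A given node lies in $S\cup S'$ for at most a fraction $2/N_\ell$ of the admissible pairs. So each coefficient of $L_{\ell,e}$ is at most $C/N_\ell$ in absolute value, and
$$\operatorname{var}L_{\ell,e}(\hat x)\le\frac{C}{\rho N_\ell}\le\frac{C\min(2^\ell,q)}{D}.\tag{8}$$
In particular $\|\Xi_{\ell,e}\|\le C$.

The series $\Xi_{\ell,e}$ uses only data of color $\ell$. If the coefficients of $f$ use only data of smaller colors, independence gives
$$\|\mathcal T_\ell\{f-f(0)\}\|\le R^{-1}\max_e\|\Xi_{\ell,e}\|\;\|f-f(0)\|,\tag{9}$$
where the maximum is over the indeterminates occurring in $f$. Hence $\|\mathcal T_\ell f\|\le\Gamma\|f\|$ for some $\Gamma=C/R\ge2$, and
$$\|f_q\|\le C\Gamma^q.\tag{10}$$

*Step 2: removing poorly estimated nodes.* Now suppose that $\mathcal E$ holds. Repeat the construction of Section 3.4, averaging only over admissible frames that avoid $\mathcal B$, and mark the resulting objects by $\circ$. The fraction of pairs discarded is at most
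$$2|\mathcal B|/N_\ell\le\xi:=Cqe^{-c_\eta D},$$
which is below $1/2$ for large $D$. So the bounds of Step 1 also hold for the marked objects, after enlarging $C$.

The two sets of averaging weights differ by at most $2\xi$ in $\ell_1$ norm. Thus $\|f_0-f_0^\circ\|\le C\xi$ and $\|Q_{\ell,e}-Q^\circ_{\ell,e}\|\le C\xi$. The coefficient vector of $L_{\ell,e}-L_{\ell,e}^\circ$ has $\ell_1$ norm at most $C\xi$ and $\ell_\infty$ norm at most $C/N_\ell$. It follows that $\|\Xi_{\ell,e}-\Xi_{\ell,e}^\circ\|\le C\xi^{1/2}$. Iterating the identity
$$f_\ell-f_\ell^\circ=\mathcal T_\ell(f_{\ell-1}-f_{\ell-1}^\circ)+(\mathcal T_\ell-\mathcal T_\ell^\circ)f_{\ell-1}^\circ$$
gives
$$\|f_q-f_q^\circ\|\le Cq\,\Gamma^q\xi^{1/2}.\tag{11}$$

*Step 3: contraction.* Call $e$ *good* if neither endpoint is in $\mathcal B$. By induction, each $f_\ell^\circ$ involves only good indeterminates. For good $e$, Lemma 5 and (8) give
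$$|x_e^*|\le C\eta,\qquad\|\Xi^\circ_{\ell,e}\|\le C(\eta+c_1^{1/2}+R^2).$$
Choose $R$, then $\eta$, then $c_1$ so that both bounds are at most $R/4$. Decrease $c_1$ further so that $\Gamma^{c_1}\le e^{c_\eta/4}$. By (9), the quantities $r_\ell=\|f_\ell^\circ-f_\ell^\circ(0)\|$ satisfy
$$r_\ell\le r_{\ell-1}/4\le C4^{-\ell}.$$

*Step 4: evaluation at the truth.* For good $e$ we have $\theta_e(x^*)=\Theta_e$. The matrices $M_{S'S}(x^*)$ for the retained frames are invertible, by Step 1. Hence (1) gives
$$\Phi^\circ_{\ell,e}(x^*)=x_e^*,\qquad f_0^\circ(x^*)=F_{i_0j_0}.$$
Consequently $\Xi_{\ell,e}^\circ(x^*)-x_e^*=L_{\ell,e}^\circ(\hat x-x^*)$.

Write $f^\circ_{\ell-1}=\sum_\beta h_\beta x^\beta$. For $\beta\ne0$, factor $x^\beta=x_{e(\beta)}x^{\beta'}$, where $x_{e(\beta)}$ is the first indeterminate. Then
$$f_\ell^\circ(x^*)-f_{\ell-1}^\circ(x^*)=\sum_{\beta\ne0}h_\beta\,(x^*)^{\beta'}\,L^\circ_{\ell,e(\beta)}(\hat x-x^*),$$
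and the sum converges absolutely in $L_2$. The last factor is centered and independent of $h_\beta$. So this increment has mean zero, and by (8) its $L_2$ norm is at most
$$C\,r_{\ell-1}R^{-1}(2^\ell/D)^{1/2}\le C2^{-\ell}D^{-1/2}.$$
Summing over $\ell$, we find that $f_q^\circ(x^*)$ has mean exactly $F_{i_0j_0}$ and variance at most $C/D$.

*Step 5: conclusion.* On $\mathcal E$, (11) and the choice of $c_1$ give
$$\|\tilde F-f_q^\circ(x^*)\|_{L_2}\le\|f_q-f_q^\circ\|+r_q\le Cq^{3/2}e^{-c_\eta D/4}+C4^{-q}\le Ce^{-cD}.$$
By (10), the complement of $\mathcal E$ contributes at most $C\Gamma^{2q}e^{-c_\eta D}\le Ce^{-c_\eta D/2}$ to the bias and to the mean squared error. This includes the case where (2) fails and $\tilde F=0$. ∎

*Proof of Theorem 2.* For bounded $D$ the claim holds with $\hat F=0$, since the entries of $F$ are bounded. Otherwise $\hat F_{i_0j_0}$ is an average of $\lfloor m/2\rfloor$ independent statistics, each satisfying Lemma 6. Its variance is at most $C/(mD)$ and its squared bias is at most $Ce^{-cD}$. Averaging over the random splits gives a non-randomized estimator with no larger risk. ∎
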